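\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\allowdisplaybreaks
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\kl}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Finite Support of the Capacity-Achieving Input for Two-Detector Poisson Channels with Dark Current and Semialgebraic Amplitude Constraints}
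\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete-time Poisson channel with several detectors, positive dark currents, and an amplitude constraint as the only input constraint. With one detector, the optimal input has been known since 1990 to have finitely many mass points. With two detectors, the classical argument cannot exclude curves from the support, and in Gaussian noise such curves do occur.

We prove that, for two detectors, the optimal distribution of the received intensities has finite support under every compact semialgebraic constraint. This holds for any number of transmitters and at every amplitude. For a per-transmitter peak $\sfA$ and a fixed rank-two gain matrix with positive entries, the number of mass points lies, for large $\sfA$, between a multiple of $\sfA$ and a universal power of $\sfA$. Analyticity of the constraint is not enough: we construct a convex set with analytic boundary whose optimal input has no mass points at all. Finally, for any number of detectors, the support meets each algebraic curve in finitely many points.
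\end{abstract}

\section{Introduction}
A receiver with $m$ photon detectors observes a vector $Y$ of counts. Given the vector $U=u$ of intensities, the counts have the probability mass function (pmf)
\begin{equation}
W_u(y)=\prod_{j=1}^m \frac{u_j^{y_j}\rme^{-u_j}}{y_j!},\qquad y\in\bbN_0^m. \label{eq:channel}
\end{equation}
In the standard model $u=\lambda+\sfH x$. Here $x$ lists the intensities of $n_{\rm T}$ transmitters, $\sfH$ is a non-negative gain matrix, and $\lambda$ is the vector of \emph{dark currents}, which we take to be positive. An amplitude constraint on $x$ confines $u$ to a compact set $\cK\subset(0,\infty)^m$, and the capacity is
\begin{equation}
C=C(\cK)=\max_{P_U:\:U\in\cK} I(U;Y). \label{eq:cap}
\end{equation}
The maximizer is unique. We write $\mu$ for it and $\cS$ for its support. We ask whether $\cS$ is finite, so that a finite constellation achieves capacity, and if so how large it is.

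\subsection{Background}
For $m=1$ both questions have been answered. Shamai \cite{shamai} proved finiteness by adapting the method of Smith \cite{smith}, and Cao, Hranilovic and Chen \cite{cao} showed that both endpoints carry mass. For a peak $\sfA$ and zero dark current, Dytso, Barletta and Shamai \cite{dbs} placed $|\cS|$ between the orders $\sqrt{\sfA}$ and $\sfA\log^2\sfA$. Barletta, Dytso and Shamai \cite{bds} lowered the upper bound to order $\sfA$ and allowed dark current. Most recently, Fan \emph{et al.} \cite{fan} found the exact asymptotics, which are of order $\sfA^{2/3}$.

Vector Poisson channels arise with multiple apertures, polarizations, wavelengths or molecule types; see, e.g., \cite{haas,dfp}. Here the scalar method stops at its first step. It rests on the fact that an analytic function of one variable has isolated zeros, which is false in two variables. For vector channels, analyticity gives only weaker conclusions, for instance that the support is nowhere dense, has measure zero, or lies in a union of submanifolds \cite{chan,dgps,eisen}. More cannot be expected in general, since the Gaussian channel with input in a disk has an optimal input carried by circles \cite{bardavid}. Counting is also harder, because growth bounds on two entire functions do not control the number of their common zeros as they do in one variable \cite{cornalba}. We know of no earlier finiteness theorem, at arbitrary amplitude, for a vector Poisson channel that does not reduce to scalar ones.

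Our starting point is the method of \cite{bds}. That paper splits the relative entropy in the optimality conditions into an entire function and the term $u\log u$. It then counts zeros by evaluating at $x=-\lambda$, the unphysical point of zero intensity where this term is singular. We show that the same singularity, which has no Gaussian counterpart, excludes curves in two dimensions.

\subsection{Organization}
Sec.~\ref{sec:prelim} collects the Karush-Kuhn-Tucker (KKT) conditions, a derivative identity, and the complex analytic tools. Sec.~\ref{sec:main} states and discusses the theorem, and Sec.~\ref{sec:proofs} proves it. Open questions are listed in Sec.~\ref{sec:conclusion}. Four auxiliary results are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are natural and $x^+=\max\{x,0\}$. For vectors, $|u|$ is the Euclidean norm, $\|u\|=\sum_j|u_j|$, and $u^y=\prod_j u_j^{y_j}$. For a measure, $\|\nu\|$ is the total variation. We fix $\sfB\ge2$ with $\cK\subseteq[1/\sfB,\sfB]^m$.

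A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. An \emph{algebraic curve} is a real algebraic set of dimension at most one.

\subsection{KKT Conditions}
For an input $P_U$ with output $P_Y$, let $i(u;P_U)=\kl{W_u}{P_Y}$, and abbreviate $i(u)=i(u;\mu)$.

\begin{lemma}\label{lem:kkt}
Problem \eqref{eq:cap} has exactly one maximizer. A distribution $P_U$ on $\cK$ is this maximizer if and only if $i(\cdot;P_U)$ attains its maximum over $\cK$ at every point of $\supp(P_U)$. The maximum then equals $C$.
\end{lemma}

Existence, the characterization, and uniqueness of the optimal output are standard \cite{kemperman,dgps}. The output determines the input, because it determines all moments of the compactly supported measure $\rme^{-\|u\|}\rmd P_U(u)$.

\subsection{An Estimation Theoretic Identity}
The next lemma is the vector form of the decomposition in \cite[Lemma~2]{bds}. Define
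\begin{equation}
M(y)=\int u^y\rme^{-\|u\|}\,\rmd\mu(u),\qquad \Lambda(u)=\sum_{y}W_u(y)\log M(y).
\end{equation}

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is entire on $\bbC^m$, with $|\Lambda(u)|\le(m\sfB+\|u\|\log\sfB)\,\rme^{2\|u\|}$. For $u\in(0,\infty)^m$ and $U\sim\mu$,
\begin{align}
i(u)&=\sum_j(u_j\log u_j-u_j)-\Lambda(u), \label{eq:decomp}\\
\partial_j\Lambda(u)&=\sum_yW_u(y)\log\bbE[U_j|Y=y]. \label{eq:grad}
\end{align}
\end{lemma}
\begin{proof}
Convergence and the bound follow from $|\log M(y)|\le m\sfB+\|y\|\log\sfB$. Identity \eqref{eq:decomp} holds because $W_u(y)/P_Y(y)=u^y\rme^{-\|u\|}/M(y)$. With $\mathbf e_j$ the $j$-th unit vector, \eqref{eq:grad} follows from $\partial_jW_u(y)=W_u(y-\mathbf e_j)-W_u(y)$ and $\bbE[U_j|Y=y]=M(y+\mathbf e_j)/M(y)$.
\end{proof}

\subsection{Zeros of Complex Analytic Functions}
We use Jensen's formula and the minimum modulus theorem \cite[Lectures~2 and~11]{levin} in the following form.

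\begin{lemma}\label{lem:jensen}
There is an absolute constant $c_0$ with the following property. Let $f$ be entire with $f(0)\ne0$, let $r>0$, and let $G=\log\big(\max_{|z|\le6r}|f(z)|/|f(0)|\big)$. Then $f$ has at most $G$ zeros in $|z|\le r$. Moreover, for some $r'\in[r/2,r]$, we have $|f(z)|\ge|f(0)|\rme^{-c_0G}$ on $|z|=r'$.
\end{lemma}

The second tool is an estimate of Phragm\'en--Lindel\"of type on the half-disk $\cD_T=\{\zeta:|\zeta|<T,\ \re\zeta>0\}$.

\begin{lemma}\label{lem:barrier}
Let $f(\zeta,s)$ be analytic near $\overline{\cD_T}\times\{|s|\le\rme\sfB\}$. Suppose that, on this set, $|f|\le1$, $f(\zeta,s)\neq0$ when $\re\zeta=0$, and $f(\zeta,0)\ne0$ when $|\zeta|=T$. Let $v\ge0$ be the bounded harmonic function on $\cD_T$ with boundary values $-\log|f(\zeta,0)|$ on the arc and $0$ on the diameter.
\begin{enumerate}[label=(\alph*)]
\item At every zero of $f$ we have $|f(\zeta,0)|\le|s|/(\rme\sfB)$. For each $\epsilon>0$, the zeros with $\log(\rme\sfB/|s|)\ge v(\zeta)+\epsilon$ have $\zeta$ in a compact subset of $\cD_T$.
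\item For real $x_0,x\in(0,T/2]$,
\begin{equation}
|f(x,0)|\le\exp\Big(-\frac{v(x_0)}{3x_0}\,x\Big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:barrier}.
\end{proof}

We also use three basic facts on complex analytic sets \cite{chirka}: the maximum principle, the finiteness of compact analytic subsets of $\bbC^2$, and the normalization of a curve by a Riemann surface.

\section{Main Result and Discussion}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\cK\subset(0,\infty)^m$ be non-empty and compact, and let $\cS$ be the support of the maximizer in \eqref{eq:cap}.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Algebraic Curves)} For every $m$, the set $\cS$ meets each algebraic curve in finitely many points.

\item \emph{(Finiteness of the Support)} Let $m=2$. If $\cS\cap\partial\cK$ is finite, then $\cS$ is finite. In particular, $\cS$ is finite whenever $\cK$ is semialgebraic.

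\item \emph{(Bounds on the Number of Support Points)} There is an absolute constant $c_\star$ with the following property. Let $m=2$ and
\begin{equation}
\cK=\lambda+\sfH\,[0,\sfA]^{n_{\rm T}}, \label{eq:box}
\end{equation}
where $\sfH$ has rank two and all entries of $\sfH$ and $\lambda$ are positive. Then there are $c,\sfA_0>0$, depending only on $\sfH$ and $\lambda$, such that
\begin{equation}
c\,\sfA\le|\cS|\le\sfA^{c_\star},\qquad \sfA\ge\sfA_0. \label{eq:count}
\end{equation}

\item \emph{(Analytic Constraints)} There is a compact convex set $\cK\subset(0,\infty)^2$, bounded by a real analytic curve, for which $\cS=\partial\cK$ and the maximizer has no mass points.
\end{enumerate}
\end{theorem}

Polynomial images of semialgebraic sets are semialgebraic. Part (ii) therefore covers any number of transmitters and any non-negative gain matrix, under individual peaks, a total peak, ellipsoidal constraints, or combinations of these. It also covers polynomial transmitter nonlinearities, and the photon-counting homodyne receiver $u_{1,2}=\lambda_{1,2}+|x\pm x_{\rm LO}|^2/2$ with complex input $|x|^2\le\sfA$. In each case, choosing one transmitted signal for each point of $\cS$ gives a finite constellation that achieves capacity.

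Parts (i) and (ii) are false in Gaussian noise, already for a disk \cite{bardavid}. By (iv), Poisson noise can also produce a ring, but by (i) the ring is never algebraic.

We have not optimized $c_\star$. For comparison, two parallel channels without crosstalk have a product optimizer, so that $|\cS|$ is of order $\sfA^{4/3}$ by \cite{fan}.

The proof has three main steps. On an algebraic curve, continuing the KKT equality around the zeros and poles of the intensities changes the logarithms in \eqref{eq:decomp} and leaves $\Lambda$ unchanged. This gives (i). A curve in the interior of $\cK$ need not be algebraic. On it, however, $\log u_2=\partial_2\Lambda$, so its complexification never meets the line $u_2=0$. We show that this forces the moment function $z\mapsto\int u_1^z\rme^{-\|u\|}\rmd\mu$ to have no complex zeros, which is possible only if $U_1$ is constant. Finally, a quantitative version of this argument, combined with Green's formula on a Riemann surface, counts the points.

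\section{Proofs}\label{sec:proofs}

\subsection{On Support Points on Algebraic Curves}
Suppose that (i) fails. Then an irreducible complex algebraic curve contains infinitely many points of $\cS$. Its normalization is a compact connected Riemann surface $\mathcal X$, on which $u_1,\dots,u_m$ are meromorphic functions, none identically zero. The preimages of the support points accumulate at some $q_0\in\mathcal X$ with $u(q_0)\in\cS$. By Lemma~\ref{lem:kkt}, \eqref{eq:decomp}, and the identity theorem,
\begin{equation}
\sum_ju_j\log u_j=\Lambda(u)+\sum_ju_j+C\qquad\text{near }q_0. \label{eq:oncurve}
\end{equation}

The right side is single-valued away from the poles. Fix $q\in\mathcal X$, and continue \eqref{eq:oncurve} along a loop that runs close to $q$, circles it once, and returns along the same path. This adds $2\pi\rmi\,\mathrm{ord}_q(u_j)$ to $\log u_j$. Hence
\begin{equation}
\sum_j\mathrm{ord}_q(u_j)\,u_j\equiv0\quad\text{on }\mathcal X,\qquad\text{for every }q\in\mathcal X. \label{eq:monodromy}
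\end{equation}

Let $a\ne a'$ be two support points on the curve. Evaluating \eqref{eq:monodromy} at $a$ shows that the logarithmic singularities of $\sum_ja_j\log|u_j|$ cancel. This function is thus harmonic on $\mathcal X$, and so constant. It follows that $\sum_ja_j\log(a_j/a_j')=0$. In the same way $\sum_ja'_j\log(a_j/a_j')=0$. Subtracting gives
\begin{equation}
\sum_j(a_j-a_j')(\log a_j-\log a_j')=0,
\end{equation}
which forces $a=a'$. This contradiction proves (i).

The boundary of a planar semialgebraic set lies in the zero set of a non-zero polynomial. The second assertion of (ii) therefore follows from the first.

\subsection{On the Location of the Largest Intensity}
From now on $m=2$. Let $b=\max_{u\in\cS}u_1$ and $p=\mu(\{u:u_1=b\})$. We will work under the \emph{gap condition}
\begin{equation}
0<p<1,\qquad u_1\le\rho b\ \text{ for all }u\in\cS\text{ with }u_1\ne b,\qquad\text{for some }\rho<1. \label{eq:gap}
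\end{equation}

\begin{prop}\label{prop:gap}
If $\cS$ is infinite and $\cS\cap\partial\cK$ is finite, then \eqref{eq:gap} holds.
\end{prop}
\begin{proof}
By (i), $\cS$ is not contained in a line. Hence $p<1$ and $\bbE[U_1|Y=y]<b$ for all $y$. At a critical point of $i$, Lemma~\ref{lem:Lambda} gives $\log u_1=\partial_1\Lambda(u)<\log b$. The critical points in $\cK$ form a compact set, so $u_1$ is bounded away from $b$ on them. All interior support points are critical, and there are finitely many others. Thus $b$ is an isolated point of the support of $U_1$, which gives \eqref{eq:gap}.
\end{proof}

For part (iii) we need a quantitative version.

\begin{prop}\label{prop:vertex}
In the setting of \eqref{eq:box}, let $a=\lambda+\sfA\sfH\mathbf 1$ be the intensity vector with all transmitters at their peak. There is $c=c(\sfH,\lambda)>0$ such that, for all large $\sfA$,
\begin{equation}
\mu(\{a\})\ge c\,\rme^{-C},\qquad u_1\le a_1-c\sqrt{\sfA}\ \text{ for all }u\in\cS\setminus\{a\}.
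\end{equation}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:vertex}.
\end{proof}

\subsection{Two Entire Equations for the Interior Support Points}
Write $u=(t,s)$. At an interior support point, $\log t=\partial_t\Lambda$, $\log s=\partial_s\Lambda$, and $i=C$. Such a point therefore solves
\begin{equation}
F(t,s)=0,\qquad s=\exp\big(\partial_s\Lambda(t,s)\big), \label{eq:system}
\end{equation}
where $F$ is the entire function
\begin{equation}
F=\rme^{t}\big(t\,\partial_t\Lambda+s\,\partial_s\Lambda-\Lambda-t-s-C\big).
\end{equation}

Assume \eqref{eq:gap}. We separate the contribution of $\{u_1=b\}$ from the rest. For $k\in\bbN_0$, let $p_k=\int_{\{u_1=b\}}u_2^k\rme^{-\|u\|}\rmd\mu$. Let $\nu_k$ be the image under $r=u_1/b$ of the measure $p_k^{-1}u_2^k\rme^{-\|u\|}\rmd\mu$ restricted to $\{u_1<b\}$. It is a non-zero measure on $[\sfB^{-2},\rho]$, and
\begin{equation}
\log M(n,k)=n\log b+\log p_k+\varphi_k(n),\qquad \varphi_k(z)=\log\Big(1+\int r^z\rmd\nu_k(r)\Big).
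\end{equation}
Since $\|\nu_k\|\le p^{-1}\rme^{2\sfB}\sfB^{2k}$, there are integers $n_0\ge1$ and $\kappa\ge0$ with
\begin{equation}
\int r^{n_0+\kappa k}\,\rmd\nu_k(r)\le\frac12,\qquad k\in\bbN_0. \label{eq:n0}
\end{equation}
Define
\begin{equation}
R_k(t)=\sum_{n\ge0}\varphi_k(n)\frac{t^n}{n!},\qquad R(t,s)=\rme^{-s}\sum_{k\ge0}R_k(t)\frac{s^k}{k!},\qquad \alpha(s)=\rme^{-s}\sum_{k\ge0}\frac{s^k}{k!}\log p_k .
\end{equation}
Then $\Lambda=t\log b+\alpha(s)+\rme^{-t}R$, and so
\begin{equation}
F(t,s)=\rme^t\big(\tilde\alpha(s)-t\big)+\tilde R(t,s), \label{eq:Fsplit}
\end{equation}
where $\tilde\alpha=s\alpha'-\alpha-s-C$ and $\tilde R=t(\partial_tR-R)+s\,\partial_sR-R$.

The normalized moment function
\begin{equation}
\Phi(z)=1+\int r^z\rmd\nu_0(r)
\end{equation}
is entire of exponential type. We recover it from $R_0$ by a form of Ramanujan's interpolation formula \cite[Ch.~XI]{hardy}. For $1\le\sfX\le\infty$, let
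\begin{equation}
\psi_{\sfX}(z)=\frac1{\Gamma(-z)}\bigg[\sum_{n\ge0}\frac{(-1)^n\varphi_0(n)}{n!\,(n-z)}+\int_1^{\sfX}R_0(-x)\,x^{-z-1}\rmd x\bigg]. \label{eq:psi}
\end{equation}
The zeros of $1/\Gamma(-z)$ cancel the poles of the series. Thus $\psi_\sfX$ is entire if $\sfX<\infty$, and $\psi_\infty$ is entire if $R_0(-x)$ decays exponentially.

\begin{lemma}\label{lem:R}
Assume \eqref{eq:gap} and \eqref{eq:n0}, and let $\gamma=\kappa/(\kappa+1)$.
\begin{enumerate}[label=(\alph*)]
\item For all $(t,s)\in\bbC^2$,
\begin{equation}
|R(t,s)|\le2(\log\sfB)(2+2|t|)^{n_0}\exp\Big(\rho(\re t)^++(1+2^{\kappa+1}|s|)(1+|t|)^\gamma\Big). \label{eq:Rbound}
\end{equation}
Also, $0\le\varphi_0(n)\le2n_0\log\sfB$ for $n\in\bbN_0$, and $|R_0(-x)|\le2\rme n_0x^{n_0}\log\sfB$ for $x\ge1$.
\item For $\re z>n_0$, we have $\psi_\infty(z)=\varphi_0(z)=\log\Phi(z)$.
\item Let $0<\beta\le\frac12$. If $|\tilde R(-x,0)|\le K\rme^{-\beta x}$ for $1\le x<\sfX$, then $|R_0(-x)|\le(\rme|R_0(-1)|+2K)\,x\rme^{-\beta x}$ on the same range.
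\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:R}.
\end{proof}

\subsection{Finiteness of the Support}
Part (ii) follows from Proposition~\ref{prop:gap} and the next result. Indeed, infinitely many interior support points would accumulate at a non-isolated solution of \eqref{eq:system} in $\cK$.

\begin{prop}\label{prop:isolated}
Under \eqref{eq:gap}, every solution of \eqref{eq:system} in $[1/\sfB,\sfB]^2$ is isolated among the solutions in $\bbC^2$.
\end{prop}
\begin{proof}
Suppose that $(t_0,s_0)\in[1/\sfB,\sfB]^2$ is a non-isolated solution. We may take $\kappa\ge1$ in \eqref{eq:n0}, so that $0<\gamma<1$.

\emph{Step 1: a zero-free region.} By \eqref{eq:Rbound} and Cauchy's estimates, there is $c_1$ such that, for all $t$ and all $|s|\le\rme\sfB$,
\begin{equation}
|\tilde\alpha(s)|\le c_1,\qquad|\tilde R(t,s)|\le\exp\big(\rho(\re t)^++c_1(1+|t|)^\gamma\big). \label{eq:Rtilde}
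\end{equation}
Let $c_2=\max\{c_1/(1-\rho),c_1+2\}$. If $\re t\ge c_2(1+|t|)^\gamma$, then $|\rme^{-t}\tilde R|\le1$ and $|\tilde\alpha-t|\ge2$. Hence $F(t,s)\ne0$ there, by \eqref{eq:Fsplit}.

\emph{Step 2: a change of variable.} Choose $L>\sfB$ with $L\cos(\gamma\pi/2)\ge c_2(L+2)^\gamma$, and set $\tau(\zeta)=L(1+\zeta)^\gamma-\zeta$. For $\re\zeta\ge0$,
\begin{equation}
1+|\tau(\zeta)|\le(L+2)|1+\zeta|,\qquad \re\tau(\zeta)\le L|1+\zeta|^\gamma,\qquad \re(1+\zeta)^\gamma\ge\cos(\gamma\pi/2)\,|1+\zeta|^\gamma .
\end{equation}
The first and third inequalities show that $\tau$ maps the imaginary axis into the zero-free region. Together with \eqref{eq:Fsplit} and \eqref{eq:Rtilde}, the three inequalities also show that, for $c_3$ large,
\begin{equation}
f(\zeta,s)=F(\tau(\zeta),s)\,\rme^{-c_3(1+\zeta)^\gamma}
\end{equation}
satisfies $|f|\le1$ for $\re\zeta\ge0$ and $|s|\le\rme\sfB$. So Lemma~\ref{lem:barrier} applies for all $T$ outside a discrete set. Since $\tau(0)=L>t_0$ and $\tau(x)\to-\infty$ as $x\to\infty$, there is $\zeta_0>0$ with $\tau(\zeta_0)=t_0$.

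\emph{Step 3: the maximum principle.} Take an admissible $T\ge2\zeta_0$. Let $V$ be the set of non-isolated points of
\begin{equation}
\big\{(\zeta,s)\in\cD_T\times\{|s|<\rme\sfB\}:\ (\tau(\zeta),s)\text{ solves \eqref{eq:system}}\big\}.
\end{equation}
It is an analytic set without isolated points. It contains $(\zeta_0,s_0)$ because $\tau$ is an open map. By the second equation in \eqref{eq:system}, $|s|$ is bounded away from zero on $V$. Therefore $h=\log(\rme\sfB/|s|)-v(\zeta)$ is pluriharmonic near $V$.

By Lemma~\ref{lem:barrier}(a) and $v\ge0$, the set $V\cap\{h\ge\epsilon\}$ is compact for every $\epsilon>0$. If $h$ were positive somewhere on $V$, it would attain its maximum. By the maximum principle, the maximizers would form a compact analytic set without isolated points, which is impossible. Hence $h\le0$ on $V$, and in particular
\begin{equation}
v(\zeta_0)\ge\log(\rme\sfB/s_0)\ge1 .
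\end{equation}

\emph{Step 4: the contradiction.} Apply Lemma~\ref{lem:barrier}(b) and let $T\to\infty$. This gives $|f(x,0)|\le\rme^{-x/(3\zeta_0)}$ for all $x>0$. Since $\gamma<1$ and $\tau(x)/x\to-1$, the function $F(-x,0)$ decays exponentially as $x\to\infty$. By \eqref{eq:Fsplit} so does $\tilde R(-x,0)$, and by Lemma~\ref{lem:R}(c) so does $R_0(-x)$.

Thus $\psi_\infty$ is entire, and Lemma~\ref{lem:R}(b) gives $\Phi=\rme^{\psi_\infty}$ on $\bbC$. By Hadamard's theorem, a function of exponential type without zeros is the exponential of an affine function. As $\Phi(x)\to1$ for $x\to+\infty$, we get $\Phi\equiv1$. This contradicts $\Phi(0)=1+\|\nu_0\|>1$.
\end{proof}

\subsection{Upper Bound on the Number of Support Points}\label{sec:upper}
We now work in the setting of \eqref{eq:box}, with $\sfA$ large and $\sfB$ a fixed multiple of $\sfA$. Constants in $O(\cdot)$ may depend on $\sfH$ and $\lambda$.

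\emph{Step 1: boundary points.} We follow the scalar argument of \cite{bds}. The polygon $\cK$ has at most $2n_{\rm T}$ edges. Each has the form $u=u^0+x\mathbf h$ with $0\le x\le O(\sfA)$, where $\mathbf h=(h_1,h_2)$ is a column of $\sfH$. Along the edge,
\begin{equation}
i''(x)=\frac{h_1^2}{u_1}+\frac{h_2^2}{u_2}-\frac{\rmd^2\Lambda}{\rmd x^2}.
\end{equation}
This is meromorphic in $x$, and its residues sum to $h_1+h_2$. Take $r$ of order $\sfA$ and at least twice the modulus of both poles. By the residue theorem, $|i''(x_0)|\ge(h_1+h_2)/r$ at some point with $|x_0|=r$. At that point $|u_j|\ge h_jr/2$, so the entire function $u_1u_2i''$ has modulus at least $1$. By Lemma~\ref{lem:Lambda} and Lemma~\ref{lem:jensen} centered at $x_0$, it has $O(\sfA)$ zeros on the edge. Rolle's theorem gives $|\cS\cap\partial\cK|=O(\sfA)$.

\emph{Step 2: choice of parameters.} By Proposition~\ref{prop:vertex}, $b=a_1$ and $p=\mu(\{a\})$, and we may take $1-\rho$ of order $\sfA^{-1/2}$. Bounding each $H(Y_j)$ by the entropy of a geometric distribution gives $\rme^C=O(\sfA^2)$, so $1/p=O(\sfA^2)$. On the other hand, $P_Y\ge pW_a$ and $i(a)=C$ give $p\le\rme^{-C}$, which is at most $\frac12$ by \eqref{eq:lower} below. Hence \eqref{eq:gap} holds. Since $u\le a$ coordinatewise on $\cK$,
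\begin{equation}
\|\nu_k\|\le p^{-1}\rme^{2\sfB}=\rme^{O(\sfA)},\qquad\|\nu_0\|\ge\frac{1-p}{p}\ge1 . \label{eq:nu0}
\end{equation}
So \eqref{eq:n0} holds with $\kappa=0$ and $n_0=\lceil\sfA^2\rceil$. Moreover $p_k=p_0a_2^k$, and therefore $\tilde\alpha(s)=-s-\log p_0-C=O(\sfA)$ for $|s|\le\rme\sfB$.

Set $L=\sfA^3$ and $\beta=1/(12L)$. The next lemma replaces Step 4 of the previous proof.

\begin{lemma}\label{lem:nodecay}
There is an absolute constant $\theta\ge4$ such that, for $\sfX=\sfA^\theta$ and all large $\sfA$, the inequality $|F(-x,0)|\le\rme^{2L-\beta x}$ fails for some $x\in[0,\sfX]$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:nodecay}.
\end{proof}

For $|t|\le50\sfX$ and $|s|\le\rme\sfB$, the bound \eqref{eq:Rbound} and Cauchy's estimates give
\begin{equation}
\log|\tilde R(t,s)|\le\rho(\re t)^++O(\sfA^2\log\sfA).
\end{equation}
The error term is negligible compared with $(1-\rho)L$. Now define $f(\zeta,s)=\rme^{-2L}F(L-\zeta,s)$. For $|\zeta|\le48\sfX$ and $|s|\le\rme\sfB$, it follows from \eqref{eq:Fsplit} that
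\begin{equation}
|f|\le\rme^{O(\sfX)},\qquad |f|\le1\ \text{ if }\re\zeta\ge0,\qquad |f|\ge\rme^{-L}\ \text{ if }\re\zeta=0 .
\end{equation}
By Lemma~\ref{lem:jensen}, there is $T\in[4\sfX,8\sfX]$ such that
\begin{equation}
|f(\zeta,0)|\ge\rme^{-O(T)}\quad\text{on }\partial\cD_T, \label{eq:minmod}
\end{equation}
and $f(\cdot,0)$ has $d=O(T)$ zeros $\zeta_1,\dots,\zeta_d$ in $\cD_T$, counted with multiplicity. Lemma~\ref{lem:barrier} applies, with $0\le v\le O(T)$. We claim that
\begin{equation}
v(x_0)\le\tfrac14,\qquad0<x_0\le L. \label{eq:vsmall}
\end{equation}
Otherwise Lemma~\ref{lem:barrier}(b) would give $|f(x,0)|\le\rme^{-\beta x}$ for $0<x\le2\sfX$, contrary to Lemma~\ref{lem:nodecay}.

\emph{Step 3: a Riemann surface.} Put $s=\rme\sfB\,\rme^{-w}$ with $w=\xi+\rmi\eta$. Let $Z$ be the normalization, possibly disconnected, of the curve
\begin{equation}
\{(\zeta,w):\ \zeta\in\cD_T,\ \xi>0,\ f(\zeta,\rme\sfB\,\rme^{-w})=0\}.
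\end{equation}
On $Z$ consider the analytic function
\begin{equation}
g=\log(\rme\sfB)-w-\partial_s\Lambda(L-\zeta,\rme\sfB\,\rme^{-w}).
\end{equation}
Distinct interior support points give distinct zeros of $g$, with $\zeta\in(0,L)$ and $w\in[1,1+2\log\sfB]$. These zeros are isolated by Proposition~\ref{prop:isolated}.

Consider the part of $Z$ where $\xi>T^3/2$. The Schwarz lemma gives $|f(\zeta,s)-f(\zeta,0)|\le2\rme^{-\xi}$. By \eqref{eq:minmod} and Rouch\'e's theorem, $w$ is a proper map from this part to the half-plane $\xi>T^3/2$, with at most $d$ sheets. Applying the minimum principle to $f(\zeta,0)/\prod_j(\zeta-\zeta_j)$, and then Lemma~\ref{lem:barrier}(a), we get on this part
\begin{equation}
\prod_{j=1}^d|\zeta-\zeta_j|\le(2T)^d\,\rme^{O(T)}|f(\zeta,0)|\le(2T)^d\,\rme^{O(T)-\xi}\le\rme^{-T^3/4}.
\end{equation}
So each of its points has $|\zeta-\zeta_j|\le\rme^{-T^3/(4d)}$ for some $j$, where $d=O(T)$. By Lemma~\ref{lem:Lambda}, the second derivatives of $\Lambda$ are at most $\rme^{O(T)}$ in the relevant range. Hence
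\begin{equation}
|g-(w_j-w)|\le1,\qquad\text{where } w_j=\log(\rme\sfB)-\partial_s\Lambda(L-\zeta_j,0).
\end{equation}
Since $6d<T^3$, we can choose $\Theta\in[T^3,2T^3]$ at distance at least $3$ from every $\re w_j$. Then
\begin{equation}
|g|\ge1\quad\text{on }Z\cap\{\Theta-1\le\xi\le\Theta\}. \label{eq:glower}
\end{equation}
This bound near zero intensity plays the role of the evaluation at $-\lambda$ in \cite{bds}.

\emph{Step 4: a test function.} We count zeros by integrating by parts against a function that is subharmonic wherever $g$ may be small. This device is familiar from pluripotential theory; see \cite{fornaess}. On $Z$ define the harmonic functions
\begin{equation}
h=\re\Big(w+\frac{w^2}{\Theta}\Big)-2v(\zeta)-\frac14,\qquad\ell=2\Theta(\Theta-\xi).
\end{equation}
Let $\Psi=\max\{-h,-\ell\}$, $\Omega=\{\Psi\le0\}$, and $\chi=\Psi^+-\Psi$. Then $\chi\ge0$, and $\chi$ vanishes outside $\Omega$. By \eqref{eq:vsmall}, $\chi\ge\frac14$ at the zeros of $g$ that come from support points.

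On $\Omega$ we have $\xi\le\Theta$, and hence
\begin{equation}
0\le h\le2\xi-2v(\zeta)-\frac14-\frac{\eta^2}{\Theta}. \label{eq:hbound}
\end{equation}
So $|\eta|\le2\Theta$ and $\xi\ge v(\zeta)+\frac18$ on $\Omega$. By Lemma~\ref{lem:barrier}(a), $\Omega$ is compact.

Let $\Delta$ denote the Laplacian on $Z$, viewed as a measure. Both $\Psi$ and $\Psi^+$ are subharmonic, and $\Delta\chi$ is carried by $\Omega$. Therefore $\Delta\chi\ge-\mathbf 1_\Omega\,\Delta\Psi$. The measure $\mathbf 1_\Omega\,\Delta\Psi$ is carried by $\{h=\ell\ge0\}$. There \eqref{eq:hbound} gives $\ell\le2\Theta$, so $\Theta-1\le\xi\le\Theta$ and \eqref{eq:glower} applies.

To bound its mass, take a smooth function $\phi(w)\ge0$ with compact support in the rectangle $\Theta/2<\xi<2\Theta$, $|\eta|<3\Theta$. Choose it equal to $1$ for $\Theta-1\le\xi\le\Theta$, $|\eta|\le2\Theta$, with second derivatives $O(\Theta^{-2})$. Over this rectangle $|\Psi|=O(\Theta^2)$, and $Z$ has at most $d$ sheets. Hence
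\begin{equation}
\Delta\Psi(\Omega)\le\int_Z\phi\,\Delta\Psi=\int_Z\Psi\,\Delta\phi=O(d\,\Theta^2)=O(T^7).
\end{equation}

\emph{Step 5: Green's formula.} Let $G=\max_\Omega\log(1+|g|)$, which is $O(T)$ by Lemma~\ref{lem:Lambda}. For $0<\epsilon<1$, the function $\Upsilon_\epsilon=\frac12\log(|g|^2+\epsilon)-G$ is smooth and subharmonic. It is non-positive on $\Omega$, and at least $-G$ where $|g|\ge1$. Therefore
\begin{equation}
\int_Z\chi\,\Delta\Upsilon_\epsilon=\int_Z\Upsilon_\epsilon\,\Delta\chi\le-\int_\Omega\Upsilon_\epsilon\,\Delta\Psi\le G\,\Delta\Psi(\Omega)=O(T^8).
\end{equation}
As $\epsilon\to0$, the non-negative measure $\Delta\Upsilon_\epsilon$ concentrates mass at least $2\pi$ at each isolated zero of $g$. Each interior support point thus contributes at least $\pi/2$ to the limit of the left side. With Step 1 we obtain $|\cS|=O(\sfA^{8\theta})$. The upper bound in \eqref{eq:count} follows with $c_\star=8\theta+1$.

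\subsection{Lower Bound on the Number of Support Points}
Let $U$ be uniform on $\cK$. Since $\bbE[(U_j-Y_j)^2]=\bbE[U_j]\le\sfB$, the Gaussian maximum entropy bound shows that the differential entropy of $U$ given $Y$ is at most $\log(2\pi\rme\sfB)$. As in the scalar case \cite{dbs,bds}, we also have $C\le\log|\cS|$. Hence
\begin{equation}
|\cS|\ge\rme^C\ge\frac{\mathrm{area}(\cK)}{2\pi\rme\sfB}. \label{eq:lower}
\end{equation}
For \eqref{eq:box} the area is a positive multiple of $\sfA^2$. This completes the proof of (iii).

\subsection{An Analytic Constraint with a Continuous Optimal Input}
Let $\mathbf 1=(1,1)$ and let $\epsilon>0$ be small. Let $\mathcal P$ be the convex, weakly compact set of distributions on the disk $|u-\mathbf 1|\le2\epsilon$ that have mean $\mathbf 1$. For $U\sim P\in\mathcal P$,
\begin{equation}
i(u;P)=\kl{W_u}{W_{\mathbf 1}}-\sum_yW_u(y)\log\bbE[\rme^{V_y}],\qquad V_y=\sum_j\big(y_j\log U_j-U_j+1\big). \label{eq:ring}
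\end{equation}
Here $\bbE[V_y]=O(\epsilon^2\|y\|)$ and $|V_y|=O(\epsilon(1+\|y\|))$. By Jensen's inequality and Hoeffding's lemma, $\log\bbE[\rme^{V_y}]=O(\epsilon^2(1+\|y\|)^2)$. So the series in \eqref{eq:ring} and its first two derivatives are $O(\epsilon^2)$ on the disk. Uniformly in $P$, it follows that
\begin{equation}
J_P(x):=\frac{i(\mathbf 1+\epsilon x;P)-i(\mathbf 1;P)}{\epsilon^2}=\frac{|x|^2}2+O(\epsilon)\qquad\text{in }C^2(\{|x|\le2\}).
\end{equation}

For small $\epsilon$, the set $\{|x|\le2:J_P(x)\le\frac12\}$ is therefore convex. Its boundary is an analytic curve $x=r_P(\phi)(\cos\phi,\sin\phi)$, where $r_P=1+O(\epsilon)$ depends continuously on $P$. Draw the angle $\phi$ with density proportional to $1/r_P(\phi)$, and let $\mathcal TP$ be the distribution of the corresponding point $\mathbf 1+\epsilon x$. This choice of density makes the mean equal to $\mathbf 1$. Thus $\mathcal T$ maps $\mathcal P$ continuously into itself, and the Schauder--Tychonoff theorem gives a fixed point $P$.

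Take $\cK=\{\mathbf 1+\epsilon x:|x|\le2,\ J_P(x)\le\frac12\}$. Then $P$ has no mass points, its support is $\partial\cK$, and it satisfies Lemma~\ref{lem:kkt}. This proves (iv).

\section{Conclusion}\label{sec:conclusion}
With two detectors and positive dark currents, every semialgebraic amplitude constraint admits a finite constellation that achieves capacity. For per-transmitter peaks and a positive rank-two gain matrix, its size grows polynomially. Both facts come from the singularity of the KKT function at zero intensity.

Finiteness for $m\ge3$ remains open; there we have excluded only algebraic curves. Zero dark current and average-power constraints are not covered either, because the proof needs the gap \eqref{eq:gap} and intensities bounded away from zero. It would also be interesting to know whether the true order in \eqref{eq:count} is $\sfA^{4/3}$, as it is without crosstalk.

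\appendices

\section{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}
The first claim in (a) is the Schwarz--Pick inequality for $f(\zeta,\cdot)$ on the disk $|s|\le\rme\sfB$. Suppose that the second claim fails. Then zeros with $\log(\rme\sfB/|s|)\ge v(\zeta)+\epsilon$ converge to a zero $(\zeta_*,s_*)$ with $\zeta_*\in\partial\cD_T$. By hypothesis $\re\zeta_*>0$, so $\zeta_*$ is on the open arc. Along the sequence, $v$ then tends to the finite value $-\log|f(\zeta_*,0)|$. By the first claim this value is at least $\log(\rme\sfB/|s_*|)$, a contradiction.

For (b), reflect $v$ oddly across the diameter and use the Poisson formula of the disk. The harmonic measure of the arc $\{T\rme^{\rmi\phi}:|\phi|<\pi/2\}$, seen from a real point $x$, has density
\begin{equation}
\frac{2x\cos\phi}{\pi T}\cdot\frac{1-(x/T)^2}{|1-(x/T)^2\rme^{2\rmi\phi}|^2}.
\end{equation}
For $x\le T/2$ the second factor lies in $[\frac{12}{25},\frac43]$. Hence $v(x_0)/x_0\le3v(x)/x$. The function $-\log|f(\cdot,0)|$ is superharmonic and dominates $v$ on the boundary, so $v(x)\le-\log|f(x,0)|$. The two inequalities give (b).

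\section{Proof of Lemma~\ref{lem:R}}\label{app:R}
Let $n_k=n_0+\kappa k$. Since $r\ge\sfB^{-2}$ on the support of $\nu_k$, \eqref{eq:n0} gives $\|\nu_k\|\le\frac12\sfB^{2n_k}$. Therefore $0\le\varphi_k(n)\le2n_k\log\sfB$ for $n\in\bbN_0$.

With $*$ denoting multiplicative convolution, define
\begin{equation}
\omega_k=\sum_{l\ge1}\frac{(-1)^{l-1}}{l}\,(r^{n_k}\nu_k)^{*l}.
\end{equation}
This is a signed measure on $(0,\rho]$ with $\|\omega_k\|\le\log2$. The series of the logarithm gives $\varphi_k(z)=\int r^{z-n_k}\rmd\omega_k$ for $\re z\ge n_k$. Hence
\begin{equation}
R_k(t)=\sum_{n<n_k}\varphi_k(n)\frac{t^n}{n!}+\int r^{-n_k}\Big(\rme^{rt}-\sum_{n<n_k}\frac{(rt)^n}{n!}\Big)\rmd\omega_k(r). \label{eq:Rk}
\end{equation}
By Taylor's formula, the integrand has modulus at most $\rme^{\rho(\re t)^+}|t|^{n_k}/n_k!$. For any $q\ge1$ we get
\begin{equation}
|R_k(t)|\le2n_k(\log\sfB)\,\rme^{\rho(\re t)^+}\sum_{n\le n_k}\frac{|t|^n}{n!}\le2(\log\sfB)(2q)^{n_k}\,\rme^{\rho(\re t)^++|t|/q}.
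\end{equation}
The first inequality gives the bound on $R_0(-x)$. Multiplying the second by $\rme^{|s|}|s|^k/k!$, summing over $k$, and choosing $q=(1+|t|)^{1/(\kappa+1)}$ gives \eqref{eq:Rbound}. This proves (a).

For (b), let $z\notin\bbN_0$ and consider the linear functional
\begin{equation}
\mathcal L_z[f]=\sum_{n\ge0}\frac{(-1)^nf^{(n)}(0)}{n!\,(n-z)}+\int_1^\infty f(-x)\,x^{-z-1}\rmd x .
\end{equation}
For $r>0$ we have $\mathcal L_z[\rme^{rt}]=\Gamma(-z)r^z$. Indeed, for $\re z<0$ this is Euler's integral split at $x=1$, and the general case follows by analytic continuation. Direct integration gives $\mathcal L_z[t^n]=0$ for $n<\re z$. Now let $\re z>n_0$ and apply $\mathcal L_z$ to \eqref{eq:Rk} with $k=0$. The Taylor bound justifies Fubini's theorem, and we obtain
\begin{equation}
\mathcal L_z[R_0]=\Gamma(-z)\int r^{z-n_0}\rmd\omega_0=\Gamma(-z)\varphi_0(z).
\end{equation}
Integer values of $z$ follow by continuity.

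For (c), note that $\frac{\rmd}{\rmd t}\big(\rme^{-t}R_0(t)/t\big)=\rme^{-t}\tilde R(t,0)/t^2$. Integrating from $-1$ to $-x$ gives
\begin{equation}
\frac{\rme^x|R_0(-x)|}{x}\le\rme|R_0(-1)|+K\int_1^x\rme^{(1-\beta)y}\rmd y\le\big(\rme|R_0(-1)|+2K\big)\rme^{(1-\beta)x}.
\end{equation}

\section{Proof of Proposition~\ref{prop:vertex}}\label{app:vertex}
We rescale around $a$ and pass to a Gaussian problem on a wedge. In the scalar case, the normalization $\rme^C\mu$ and a Gaussian limit at the peak are used in \cite{fan}. It suffices to show that every sequence $\sfA\to\infty$ has a subsequence along which the claim holds for some $c>0$.

\emph{Step 1: rescaling.} Put $x_j=(a_j-u_j)/\sqrt{a_j}$ and $z_j=(a_j-y_j)/\sqrt{a_j}$. In the variable $x$, the set $\cK$ lies in the positive quadrant, and $x_1/|x|$ is bounded below on it uniformly in $\sfA$. On bounded sets it converges to a closed wedge $\cW$, spanned by two distinct unit vectors $\mathbf d,\mathbf d'$ with positive entries. Let $\pi_\sfA$ be the image of $\rme^C\mu$ in the variable $x$.

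If $u\in\cS$ and $\mu(\mathcal B)>0$, then convexity of relative entropy gives
\begin{equation}
C=\kl{W_u}{P_Y}\le-\log\mu(\mathcal B)+\sup_{u'\in\mathcal B}\kl{W_u}{W_{u'}}.
\end{equation}
Also $\kl{W_u}{W_{u'}}\le\sum_j(u_j-u_j')^2/u_j'$. So each unit square in the variable $x$ on which $u\ge a/2$ has $\pi_\sfA$-mass at most $\rme^4$. The total mass is $\rme^C\le\rme^{H(Y_1)+H(Y_2)}=O(\sfA^2)$. Together these give
\begin{equation}
\pi_\sfA(\{|x|\le r\})=O\big((1+r)^4\big), \label{eq:growth}
\end{equation}
uniformly in $r$ and $\sfA$. Pass to a subsequence along which $\pi_\sfA$ converges vaguely to a measure $\pi_\infty$ on $\cW$.

\emph{Step 2: the limiting KKT conditions.} Let $Q_\sfA(y)=\int\frac{W_u(y)}{W_a(y)}\rmd\pi_\sfA$. Then
\begin{equation}
J_\sfA(x):=C-i(u)=\sum_yW_a(y)\,\frac{W_u(y)}{W_a(y)}\log Q_\sfA(y)-\kl{W_u}{W_a}, \label{eq:JA}
\end{equation}
and
\begin{equation}
\log\frac{W_u(y)}{W_a(y)}=\sum_j\Big[y_j\log\Big(1-\frac{x_j}{\sqrt{a_j}}\Big)+x_j\sqrt{a_j}\Big]. \label{eq:llr}
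\end{equation}
For bounded complex $x$, this expression is $O(1+|z|)$. It converges to $\sum_j(x_jz_j-x_j^2/2)$ locally uniformly in $(x,z)$.

If $y\ge a/2$, then \eqref{eq:llr} is at most $x\cdot z-|x|^2/4$ on $\cK$. For all other $y$, it is at most $\|a\|$, which is then $O(|z|^2)$. With \eqref{eq:growth}, this shows that $\log Q_\sfA\le O(1+|z|^2)$, and that
\begin{equation}
Q_\sfA(y)-Q(z)\to0,\qquad Q(z)=\int\rme^{x\cdot z-|x|^2/2}\,\rmd\pi_\infty(x),
\end{equation}
uniformly for bounded $z$.

Under $W_a$, the vector $z$ converges in law to a standard normal vector $N$, and each of its exponential moments stays bounded. If $\pi_\infty=0$, then $J_\sfA(0)\to-\infty$, contrary to Lemma~\ref{lem:kkt}. So $\pi_\infty\ne0$, and consequently $\log Q_\sfA\ge-O(1+|z|)$. We may therefore pass to the limit in \eqref{eq:JA}:
\begin{equation}
J_\sfA(x)\to J(x)=\bbE[\log Q(x+N)]-\frac{|x|^2}{2}.
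\end{equation}
The same estimates bound $J_\sfA$ locally uniformly for complex $x$. By Vitali's theorem, the convergence is locally uniform together with derivatives. Thus $J\ge0$ on $\cW$, and $J=0$ on $\Sigma=\supp(\pi_\infty)$.

\emph{Step 3: the apex belongs to $\Sigma$.} The set $\Sigma$ is unbounded, since otherwise $J\to-\infty$ at infinity. The vector
\begin{equation}
\bar x(x)=x+\nabla J(x)=\bbE[\nabla\log Q(x+N)]
\end{equation}
is the mean of a probability measure with positive density with respect to $\pi_\infty$. Let $\ell$ be a linear functional that is positive on $\cW\setminus\{0\}$. It attains its minimum over $\Sigma$ at some point $x$, and $\ell(\bar x(x))>\ell(x)$. Hence $\nabla J(x)\ne0$, so $x$ lies on an edge of $\cW$.

Suppose that $0\notin\Sigma$. Let $\sigma,\sigma'\in(0,\infty]$ be the distances from $0$ to the nearest points of $\Sigma$ on the two edges. Write points as $\xi\mathbf d+\xi'\mathbf d'$. For $\epsilon>0$, the functional $(1/\sigma+\epsilon)\xi+(1/\sigma'+\epsilon)\xi'$ is at least $1$ at the points of $\Sigma$ on the edges, and hence on all of $\Sigma$. Letting $\epsilon\to0$ gives $\xi/\sigma+\xi'/\sigma'\ge1$ on $\Sigma$, and so also at $\bar x(0)\in\cW$.

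By symmetry we may assume that $\xi/\sigma\ge\frac12$ at $\bar x(0)$. Then $\sigma<\infty$, and $\mathbf d\cdot\bar x(0)\ge\sigma/2$ because $\mathbf d\cdot\mathbf d'>0$. The function $J+|x|^2/2$ is strictly convex in the direction $\mathbf d$, since $\mathbf d\cdot x$ is not constant on $\Sigma$. Therefore
\begin{equation}
0=J(\sigma\mathbf d)>J(0)+\sigma\,\mathbf d\cdot\bar x(0)-\frac{\sigma^2}2\ge0 .
\end{equation}
This contradiction shows that $0\in\Sigma$.

\emph{Step 4: back to finite $\sfA$.} The vector $\nabla J(0)=\bar x(0)$ lies in $\cW\setminus\{0\}$, so its entries are positive. For some $\delta>0$ and all large $\sfA$ in the subsequence, $\nabla J_\sfA$ then has positive entries on $|x|<\delta$. Hence $J_\sfA(x)>J_\sfA(0)\ge0$ at all non-zero points of the quadrant in this disk. The only possible support point in the disk is therefore $x=0$, and
\begin{equation}
\liminf\pi_\sfA(\{0\})\ge\pi_\infty(\{|x|<\delta\})>0.
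\end{equation}
All other support points have $|x|\ge\delta$, so $x_1$ is bounded below on them. This proves both claims.

\section{Proof of Lemma~\ref{lem:nodecay}}\label{app:nodecay}
We keep the parameters of Sec.~\ref{sec:upper} and set $\sfR=\sfA^5$. In this appendix $c$ denotes an absolute constant, independent of $\theta$, which may increase from line to line. From \eqref{eq:n0} and $r\ge\sfB^{-2}$,
\begin{equation}
|\Phi(z)|\le\sfB^{2(n_0+|z|)},\qquad z\in\bbC. \label{eq:Phigrowth}
\end{equation}

\emph{Step 1: $\Phi$ has a zero in $|z|\le\sfR$.} Otherwise $\varphi_0=\log\Phi$ is analytic on this disk, with $\re\varphi_0\le4\sfR\log\sfB$ and $\varphi_0(0)>0$. The Borel--Carath\'eodory inequality gives $|\varphi_0''|\le c(\log\sfB)/\sfR$ on $[0,4n_0]$. Hence
\begin{equation}
\varphi_0'(4n_0)-\varphi_0'(0)\le\frac{c\,n_0\log\sfB}{\sfR}=o(1/n_0).
\end{equation}
On the real axis, however, $\varphi_0$ is positive and convex. By \eqref{eq:nu0} and \eqref{eq:n0}, $\varphi_0(0)\ge\log2$ and $\varphi_0(n_0)\le\log\frac32$. So
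\begin{equation}
\varphi_0'(4n_0)-\varphi_0'(0)\ge-\frac{\log(3/2)}{3n_0}+\frac{\log(4/3)}{n_0}>\frac{0.15}{n_0},
\end{equation}
a contradiction.

\emph{Step 2: an approximate logarithm.} Suppose that $|F(-x,0)|\le\rme^{2L-\beta x}$ on $[0,\sfX]$. By \eqref{eq:Fsplit}, $|\tilde R(-x,0)|\le2\rme^{2L-\beta x}$ there. Lemma~\ref{lem:R}(a),(c) then gives $|R_0(-x)|\le5x\,\rme^{2L-\beta x}$ on $[1,\sfX]$.

For $|z|\le17\sfR$, the standard growth bound for $1/\Gamma$ gives $|1/\Gamma(-z)|\le\sfR^{c\sfR}$. By the maximum principle on unit disks, a bound of the same form holds for $1/((n-z)\Gamma(-z))$, uniformly in $n\in\bbN_0$. The integral in \eqref{eq:psi} has modulus at most $5\rme^{2L}\,\Gamma(17\sfR+1)\,\beta^{-17\sfR-1}$. Therefore
\begin{equation}
|\psi_\sfX(z)|\le\sfA^{c\sfR},\qquad|z|\le17\sfR. \label{eq:psibig}
\end{equation}
If $|z-4\sfR|\le2\sfR$, then $\re z\ge2\sfR\ge n_0+\sfR$. Estimating the integral over $[\sfX,\infty)$ by Lemma~\ref{lem:R}(a), and using Lemma~\ref{lem:R}(b), we get
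\begin{equation}
|\varphi_0(z)-\psi_\sfX(z)|\le\sfA^{c\sfR}\,\sfX^{-\sfR},\qquad|z-4\sfR|\le2\sfR. \label{eq:psismall}
\end{equation}

\emph{Step 3: the argument principle.} The function $E=\Phi'-\psi_\sfX'\Phi$ is entire, and equals $\Phi\cdot(\varphi_0-\psi_\sfX)'$ for $\re z>n_0$. By \eqref{eq:Phigrowth}, \eqref{eq:psibig}, \eqref{eq:psismall} and Cauchy's estimates,
\begin{equation}
|E|\le\sfA^{c\sfR}\,\sfX^{-\sfR}\ \text{ on }|z-4\sfR|\le\sfR,\qquad|E|\le\sfA^{c\sfR}\ \text{ on }|z-4\sfR|\le12\sfR .
\end{equation}
Apply Hadamard's three circles theorem at radius $6\sfR$. Since $\log2/\log12>\frac14$, it gives $|E|\le\sfA^{c\sfR}\,\sfX^{-\sfR/4}$ on $|z|\le2\sfR$.

By Lemma~\ref{lem:jensen} and \eqref{eq:Phigrowth}, $|\Phi|\ge\sfA^{-c\sfR}$ on some circle centered at $0$ with radius in $[\sfR,2\sfR]$. The number of zeros of $\Phi$ inside this circle is
\begin{equation}
\Big|\frac1{2\pi\rmi}\oint\frac{\Phi'}{\Phi}\,\rmd z\Big|=\Big|\frac1{2\pi\rmi}\oint\frac{E}{\Phi}\,\rmd z\Big|\le\sfA^{(c-\theta/4)\sfR}.
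\end{equation}
For $\theta=4c+4$ this is less than $1$, which contradicts Step 1.

\end{document}
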